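# On the Cost of Coupling Many Distributions on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distributions on a metric space can be coupled so that the expected distance between the samples equals their transport distance. When many distributions must share one coupling, some pairs lose a factor. This factor is 1 on a path, at most 2 on a uniform metric, and $\Theta(\log k)$ on the worst $k$-point metric. We determine it for trees: on $k$ vertices, the worst case is $\Theta(\sqrt{\log k})$. The lower bound comes from a deterministic inequality on tuples of samples, integrated against the joint coupling. It holds even though the transport distance on a tree embeds isometrically in $\ell_1$. The upper bound is an explicit sampler. As an application, we obtain an $O(\sqrt{\log k})$-approximation for metric labeling with any tree metric on the labels. We also show that the earthmover relaxation has unbounded integrality gap on trees, which rules out a constant factor under the Unique Games Conjecture.

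## 1 Introduction

Drawing from many distributions with one source of randomness, so that close distributions give close samples, is a basic step in rounding linear programs (Kleinberg & Tardos, 2002; Chekuri et al., 2005) and in similarity search (Charikar, 2002). Li & Anantharam (2019) study it under the name *pairwise multi-marginal optimal transport*. The central quantity is the factor lost against coupling each pair separately.

On a path nothing is lost. On a uniform metric the factor is at most 2 (Kleinberg & Tardos, 2002; Angel & Spinka, 2019), and on ultrametrics it is bounded. Random embeddings into ultrametrics (Fakcharoenphol et al., 2004) then give $O(\log k)$ for all $k$-point metrics, which is tight (Karloff et al., 2009).

These results leave general trees undecided. To our knowledge, the best bounds were $2-o(1)$, from stars, and the generic $O(\log k)$. The usual tools cannot close this gap. Embedding into ultrametrics already loses $\log k$ on a path. Lower bounds based on the $\ell_1$-distortion of the transport distance give nothing, because this distortion is 1 on a tree.

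Our starting point is the work of Lalanne, Garivier & Gribonval (2023) on private testing. They prove an inequality for every tuple of datasets, and then integrate it against one coupling of all the hypotheses. They also observe that such a joint coupling is more constrained than a collection of pairwise ones. We use their argument with the coupling as the unknown: a pointwise inequality whose integral is partly fixed by the marginals limits every joint coupling.

### 1.1 The Coupling Ratio and Metric Labeling

Let $(V,d)$ be a finite metric space, whose points we call labels. For distributions $\mu,\nu$ on $V$, let $W(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over $X\sim\mu$, $Y\sim\nu$. The **coupling ratio** $r(V)$ is the least $r$ such that every finite family $\mu_1,\dots,\mu_N$ has a coupling $(X_1,\dots,X_N)$ with
$$\mathbb E\,d(X_i,X_j)\le r\,W(\mu_i,\mu_j)\qquad\text{for all }i,j.$$
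Trees have positive edge lengths and carry the path metric.

In **metric labeling**, one is given costs $a_i(u)\ge0$ and weights $b_{ij}\ge 0$, and minimizes
$$\sum_i a_i(x_i)+\sum_{i,j}b_{ij}\,d(x_i,x_j)\qquad\text{over }x\in V^N.$$
The *earthmover relaxation* of Chekuri et al. (2005) is the linear program that minimizes $\sum_i\langle a_i,\mu_i\rangle+\sum_{i,j}b_{ij}W(\mu_i,\mu_j)$ over distributions $\mu_i$. Its integrality gap on $V$ is the supremum of the ratio between the two optima.

We write $\mathbf 1_u$ for the unit mass at $u$, $|\mu|$ for total mass, and $\|\cdot\|$ for the $\ell_1$ norm. Implied constants are absolute. Results taken from the literature are called Facts.

### 1.2 A first example

Take a path $a,z,b$ with unit edges, and attach a leaf $z^+$ to $z$ by an edge of small length $\eta$. Order the labels as $a,z,z^+,b$ and sample every distribution at the same random quantile. Moving a little mass from $z$ to $b$ pushes samples from $z$ to $z^+$ and from $z^+$ to $b$. This costs $1+2\eta$ per unit of mass instead of 1.

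One could avoid the detour by filling the leaf with samples taken from $a$ or $b$. A move from $z$ to $z^+$ would then cost about 1 instead of $\eta$. Section 2 shows that one of these two losses is unavoidable. Over $h$ nested scales they become $h\eta$ and $1/\eta$, which balance at $\sqrt h$.

### 1.3 From Couplings to Samplers

A **sampler** is a random map $\mu\mapsto X_\mu\sim\mu$, defined for all distributions on $V$. Put $\Delta(\mu,\nu)=\mathbb E\,d(X_\mu,X_\nu)$. The **rate** $c(u,v)$ is the least $c$ such that
$$\Delta\big(\mu,\mu+\delta(\mathbf 1_v-\mathbf 1_u)\big)\le c|\delta|$$
whenever both arguments are distributions. Rates satisfy the triangle inequality. Executing an optimal transport plan for the cost $c$ one move at a time, and using Kantorovich duality, gives
$$\Delta(\mu,\nu)\le\sum_i|\delta_i|\,c(u_i,v_i)\quad\text{whenever}\quad\nu-\mu=\sum_i\delta_i(\mathbf 1_{v_i}-\mathbf 1_{u_i}).\tag{1}$$
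On a tree it therefore suffices to bound the rates of edges.

The *local rate* $c_\mu(u,v)$ is the upper limit of $\Delta/|\delta|$ as $\delta\to0$, at a fixed $\mu$ of full support. All our samplers are continuous in probability in $\mu$, with the convention that an option of weight zero is never selected. Hence $c=\sup_\mu c_\mu$.

**Fact 1 (Exponential clocks; see Angel & Spinka, 2019).** *Let $E_u$ be independent standard exponentials. For weights $a\ge 0$, select the $u$ minimizing $E_u/a_u$. The selection has law $a/|a|$. The selections for $a$ and $a'$ differ with probability at most twice the total variation between their laws, hence at most $2\|a-a'\|/\max(|a|,|a'|)$.*

**Fact 2 (Quantile coupling).** *If $\mu,\nu$ are supported on an ordered set $u_1<\dots<u_m$ and are sampled at the same uniform quantile, then*
$$\mathbb E\,d(X_\mu,X_\nu)\le\sum_{i<m}\big|(\mu-\nu)(\{u_1,\dots,u_i\})\big|\,d(u_i,u_{i+1}).$$

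Samplers can be composed. Partition $V$, select a part with an outer sampler, and then select a label in it with an independent inner sampler. Let $\bar c$ denote the outer rates, for a metric that dominates the distances between labels of distinct parts. Let $c_A$ denote the rates in part $A$, and $\kappa_A$ their maximum. For $u\in A$ and $v\in A'$,
$$c(u,v)\le\begin{cases}c_A(u,v)&\text{if }A=A',\\ \bar c(A,A')+\kappa_A+\kappa_{A'}&\text{otherwise.}\end{cases}\tag{2}$$
Indeed, if $A=A'$ the outer selection is unchanged. Otherwise the mass of each of the two parts changes from some $M$ to $M'$. Its conditional law moves by at most $|\delta|/\max(M,M')$ in total variation, and it is selected for both inputs with probability at most $\min(M,M')$.

### 1.4 Contributions

**Theorem 1 (Lower bound).** *For every $h\ge1$ there is a tree $T$ with $2^{h+1}$ vertices and maximum degree 3 such that $r(T)\ge\sqrt h/2$.*

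The tree is a path with pendant edges. In particular, the coupling ratio is not bounded by any function of the $\ell_1$-distortion of $W$. The proof is in Section 2.

**Theorem 2 (Upper bound).** *Every tree with $k\ge2$ vertices has a sampler with $\Delta\le O(\sqrt{\log k})\,W$. It can be evaluated in randomized polynomial time.*

The bound does not depend on the edge lengths, and it matches Theorem 1. The construction is in Section 3.

**Theorem 3 (Metric labeling).** *Metric labeling with a tree metric on $k$ labels has a randomized polynomial-time $O(\sqrt{\log k})$-approximation. The integrality gap of the earthmover relaxation is unbounded over tree metrics.*

The first statement improves on the generic $O(\log k)$. The second needs an argument beyond Theorem 1, since a rounding is allowed to distort the marginals. Both are proved in Section 4.

## 2 From a Pointwise Inequality to a Lower Bound

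Fix $\eta\in(0,1]$. Take the path $0,1,\dots,2^h$ with unit edges. Each interior vertex $z$ is the midpoint of a unique dyadic interval $[a,b]$, of length $2L$ say. Attach to $z$ a leaf $z^+$ at distance $\eta L$. This defines $T$.

A **transfer across $[a,b]$** is a pair of distributions $\mu$ and $\mu+\delta(\mathbf 1_b-\mathbf 1_a)$, with $\delta>0$, that put no mass on the vertices strictly between $a$ and $b$ or on their leaves. Given a transfer and an integer $n\ge2$, let $\varepsilon=\delta/n$ and define
$$\begin{aligned}
\alpha_s&=\mu+s\varepsilon(\mathbf 1_b-\mathbf 1_a)&&(0\le s\le n),\\
\beta_s&=\alpha_s+\varepsilon(\mathbf 1_z-\mathbf 1_a)&&(0\le s\le n-1),\\
\gamma_s&=\alpha_s+\varepsilon(\mathbf 1_{z^+}-\mathbf 1_a)&&(0\le s\le n-1),\\
\gamma'_s&=\gamma_s+\varepsilon(\mathbf 1_z-\mathbf 1_a)&&(0\le s\le n-2).
\end{aligned}$$
These give two routes from $\alpha_0$ to $\alpha_n$:
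$$\alpha_0,\beta_0,\alpha_1,\beta_1,\dots,\alpha_n\qquad\text{and}\qquad\alpha_0,\gamma_0,\gamma'_0,\gamma_1,\gamma'_1,\dots,\gamma_{n-1},\alpha_n .$$
Both send packets of mass $\varepsilon$ through $z$, and the second keeps one packet parked at $z^+$. Apart from the first and last steps of the second route, every step is a transfer across $[a,z]$ or $[z,b]$. We call these steps the *children* of the original transfer.

**Lemma 1 (Pointwise inequality).** *Choose any label $X(\nu)$ in the support of each distribution $\nu$ above. Let $\Lambda_1,\Lambda_2$ be the lengths of the walks that these labels trace along the two routes, and let $D=d(X(\alpha_0),X(\alpha_n))$. Then*
$$\frac{\Lambda_1-D}{2L}+\frac{\Lambda_2-D}{2\eta L}+\frac1L\sum_{s<n}d\big(X(\beta_s),X(\gamma_s)\big)\ \ge\ \#\{s:X(\beta_s)=z\}.\tag{3}$$

*Proof.* All three terms on the left are nonnegative. Suppose the right side is $m\ge1$. Every $X(\alpha_s)$ is at distance at least $L$ from $z$. The first walk thus contains $m-1$ consecutive loops based at $z$, each of length at least $2L$. So the first term is at least $m-1$.

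Now take $s$ with $X(\beta_s)=z$. If $X(\gamma_s)\ne z^+$, then $X(\gamma_s)$ is at distance at least $L$ from $z$, and the third term is at least 1. Otherwise the second walk visits the leaf $z^+$, which is not one of its endpoints. Then $\Lambda_2\ge D+2\eta L$, and the second term is at least 1. ∎

Under any joint coupling, the right side of (3) has expectation $n\varepsilon=\delta$. We use this to increase the stretch one scale at a time, as in the diamond-graph argument of Newman & Rabinovich (2003).

*Proof of Theorem 1.* Start from the transfer $(\mathbf 1_0,\mathbf 1_{2^h})$ and take children for $h$ generations. Couple the finitely many resulting distributions with ratio $r=r(T)$. The *stretch* of a transfer is the expected distance between its two samples divided by its transport distance. It equals 1 for the initial transfer and never exceeds $r$.

Consider a transfer of stretch $\rho$, and let $\rho'$ be the largest stretch among its children. Then
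$$\mathbb ED=2\rho\delta L,\qquad\mathbb E\Lambda_1\le2\rho'\delta L,\qquad\mathbb E\Lambda_2\le2\rho'\delta L+4r\varepsilon L .$$
Also $W(\beta_s,\gamma_s)=\varepsilon\eta L$. Integrating (3) and dividing by $\delta$ gives
$$(\rho'-\rho)\Big(1+\frac1\eta\Big)+\frac{2r}{n\eta}+r\eta\ \ge\ 1 .$$
Follow a child of largest stretch $h$ times, and let $n\to\infty$. We obtain
$$r\ \ge\ 1+\frac{h\eta(1-r\eta)}{1+\eta}.$$
For $\eta=h^{-1/2}$ this reads $r(2+\eta)\ge1+\eta+\sqrt h$, which implies $r\ge\sqrt h/2$. ∎

## 3 Upper Bound via Combs

We first treat spaces shaped like the tree of Section 2.

**Definition 1.** A **comb** consists of a *spine*, which is a finite interval of integers, and finitely many *teeth*. A tooth $u$ has a foot $x(u)$ on the spine and a height $\ell(u)\in\{2,4,8,\dots\}$. A spine label has $x(u)=u$ and $\ell(u)=1$. The distance between distinct labels is
$$d(u,v)=|x(u)-x(v)|+\ell(u)+\ell(v)+8 .$$

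Fix a power of two $w\ge2$ and put $R=2^w$. A **block** is a comb with at most $R$ spine labels and heights at most $R$.

A block contains $w$ scales, and we want to pay only $O(1)$ per spine edge for all of them. The next lemma achieves this up to the derivative of a potential. We write $\partial_u$ for the derivative with respect to $\mu(u)$, and $\Psi'_x=\partial_x\Psi-\partial_{x-1}\Psi$.

**Lemma 2 (One block).** *There is an absolute constant $C_0$ with the following property. Every block has a sampler and a continuous function $\Psi$ of nonnegative measures, homogeneous of degree 1 and smooth at positive measures, such that:*

1. *For adjacent spine labels, $c_\mu(x-1,x)\le\Psi'_x(\mu)+C_0$ and $|\Psi'_x|\le C_0w$.*
2. *For a tooth $u$ with foot $x$, both $c(x,u)$ and $|\partial_u\Psi-\partial_x\Psi|$ are at most $C_0w\ell(u)$.*
3. *We have $\Delta(\mu,\nu)\le C_0R\|\mu-\nu\|$ and $|\Psi(\mu)|\le C_0R|\mu|$. For spine labels, $|\partial_x\Psi|\le C_0R$.*

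The proof is in Appendix A. We now cancel the term $\Psi'_x$. Where a move is expensive inside a block, we make the coarser scales see a slightly smaller move.

**Proposition 1 (Combs).** *A comb with spine in $\{0,\dots,2^{w^2}\}$ and heights at most $2^{w^2}$ has a sampler with $c\le O(w)\,d$.*

*Proof.* Say that a comb has order $q$ if its spine lies in $\{0,\dots,R^q+5\}$ and its heights are at most $R^q$. We build samplers by induction on $q\le w$, with rates between adjacent spine labels at most $H_q=C_1w+C_2q$. Here $C_1\ge3C_0$ and $C_2$ are absolute constants. At order 0 there are at most seven labels and no teeth, and Fact 1 suffices.

**The coarse comb.** Let $q\ge1$ and $H=H_{q-1}$. Draw $s$ uniformly from $\{0,\dots,R-1\}$ and write
$$x(u)+s=R\,(b(u)+t(u)),\qquad b(u)\in\mathbb Z,\quad t(u)\in[0,1).$$
Call a tooth *tall* if its height exceeds $R$. The other labels with $b(u)=b$ form a block $B_b$, with potential $\Psi_b$.

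The coarse comb has spine $\{0,\dots,R^{q-1}+5\}$. Its teeth are the tall teeth, with foot $b(u)$ and height $\ell(u)/R$. It has order $q-1$. Tall teeth keep their mass. For each block, put
$$M_b=\mu(B_b),\qquad\tau_b=\sum_{u\in B_b}t(u)\mu(u),\qquad\varphi_b=\frac{\Psi_b(\mu|_{B_b})}{HR}.$$
The block contributes to the coarse spine labels $b,b+1,b+2,b+3$ the masses
$$\frac{M_b-\tau_b}3,\qquad\frac{M_b}3+\varphi_b,\qquad\frac{M_b}3-\varphi_b,\qquad\frac{\tau_b}3.\tag{4}$$
These sum to $M_b$. They are nonnegative by Lemma 2(3), since $H\ge3C_0$.

**The sampler.** Draw a coarse label by induction. If it is a tooth, output that tooth. Otherwise use Fact 1 to select a block in proportion to its contribution to that label, and sample inside the block by Lemma 2. The three stages use independent randomness, and the output has law $\mu$.

The cost of changing $\mu$ has three parts.

- *The coarse labels differ.* Let their feet be $\bar x,\bar y$. The outputs have feet at most $R(|\bar x-\bar y|+4)$ apart, and heights at most $R$ times the coarse heights. As $4R+8\le8R$, this part is at most $R$ times the coarse cost, which we bound by (1).
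- *The coarse labels agree and the blocks differ.* The outputs are $O(R)$ apart. By Fact 1, this part is $O(R)$ times the $\ell_1$ change of all the masses (4).
- *The blocks agree.* This part is at most the sum of the costs inside the blocks, each weighted by the smaller of the block's two masses.

**Spine edges.** Suppose $x-1$ and $x$ lie in the same block. Per unit of mass moved, the change in (4) is a flow along three consecutive coarse edges, of sizes
$$\frac1{3R},\qquad\frac1{3R}-\frac{\Psi'_x}{HR},\qquad\frac1{3R}.$$
The middle flow lies in $[0,2/(3R)]$, because $|\Psi'_x|\le H/3$. The three parts of the local rate thus sum to at most
$$(H-\Psi'_x)+O(1)+(\Psi'_x+C_0)=H+O(1).$$

With probability $1/R$, the labels $x-1$ and $x$ lie in different blocks. Then $t(x-1)=1-1/R$ and $t(x)=0$, so the linear terms of (4) again produce a net flow $1/(3R)$ along three edges, at cost $H$. By Lemma 2(3), the terms $\varphi_b$ and the other two parts cost $O(R)$.

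Averaging over $s$, the rate is at most $H+C_2$ for an absolute $C_2$. This completes the induction, and $H_q=O(w)$ throughout.

**Teeth.** Consider a move between a tooth $u$ and its foot. If $u$ is not tall, then only $\varphi_b$ changes in (4), and Lemma 2(2) bounds all three parts by $O(w\ell(u))$.

If $u$ is tall and its coarse rate to its coarse foot is $\bar c$, Lemma 2(3) bounds the rate by
$$R(\bar c+3H)+O(R)=R\bar c+O(wR).$$
A tooth that is tall for exactly $m$ rounds has $\ell(u)>R^m$. Its rate is therefore $O(w\ell(u))+O(w)(R+\dots+R^m)=O(w\ell(u))$.

The triangle inequality gives the bound for all other pairs. ∎

**From combs to trees.** Appendix B proves Theorem 2 by splitting a tree recursively along heavy paths and applying Proposition 1 with $w=\Theta(\sqrt{\log k})$. The recursion can be deep, but each edge pays for only a bounded number of combs.

## 4 Metric Labeling on Trees

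### 4.1 The approximation

A tree metric on $k$ labels is realized by a tree with fewer than $2k$ vertices. Solve the earthmover relaxation, and apply the sampler of Theorem 2 to all the $\mu_i$ with the same randomness. The expected assignment cost equals its fractional value, and the expected separation cost grows by a factor $O(\sqrt{\log k})$. This proves the first statement of Theorem 3.

### 4.2 About optimality

By Theorem 1, no rounding that preserves the marginals can guarantee a smaller order for the separation cost. We now allow arbitrary roundings. Nesting copies of a tree, as in the metric compositions of Bartal et al. (2005), forces the marginals to be nearly exact at some level.

*Proof of the second statement of Theorem 3.* Suppose the gap is at most $g$ on every tree. Then every finite family of distributions on a tree has a random labeling with
$$\mathbb P(X_i=u)\le g\,\mu_i(u),\qquad\mathbb E\,d(X_i,X_j)\le g\,W(\mu_i,\mu_j).\tag{5}$$
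Otherwise a separating hyperplane with nonnegative coefficients would give an instance of gap greater than $g$. We show that (5) implies $r(T)\le g$ for every tree $T$, contradicting Theorem 1.

Fix $T$, with vertex set $V$ and root $o$, and fix $\mu_1,\dots,\mu_N$. For $m\ge1$ and small $\tau>0$, define a tree on $V^m$ as follows. For each word $p$ of length $t<m$ and each edge $vv'$ of $T$, join $(p,v,o,\dots,o)$ to $(p,v',o,\dots,o)$ by an edge of length $\tau^td(v,v')$. Two words that first differ at letter $t+1$, with values $v$ and $v'$, are at distance $\tau^t(d(v,v')+O_T(\tau))$.

For each map $f$ from words of length less than $m$ to $\{1,\dots,N\}$, let $\mu_f$ be the law on $V^m$ that draws the letter following $p$ from $\mu_{f(p)}$. Write $\mu_f(p)$ for the probability of the prefix $p$. Apply (5) to this family, and pass to a limit in law along a sequence $\tau\to0$. The limit $(X_f)$ has three properties.

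- The law of $X_f$ is at most $g\mu_f$.
- If $f,f'$ agree on all words of length less than $t$, then $X_f,X_{f'}$ almost surely share their first $t$ letters. This is because $W(\mu_f,\mu_{f'})=O_T(\tau^t)$.
- If $f,f'$ differ only at a word $p$ of length $t$, then
$$\mathbb E\big[\mathbf 1\{X_f\text{ starts with }p\}\,d(X_{f,t+1},X_{f',t+1})\big]\le g\,\mu_f(p)\,W(\mu_{f(p)},\mu_{f'(p)}).$$

Let $A_t$ be the maximum of $\mathbb P(X_f\text{ starts with }p)/\mu_f(p)$ over all $f$ and all $p$ of length $t$ with $\mu_f(p)>0$. Then $A_0=1$ and $1\le A_t\le g$. So some $t<m$ has $A_{t+1}\le g^{1/m}A_t$.

Take $f,p$ attaining $A_t$, and let $f_i$ be $f$ with its value at $p$ replaced by $i$. The event that $X_{f_i}$ starts with $p$ is almost surely the same for all $i$. Condition on it, and let $Y_i$ be letter $t+1$ of $X_{f_i}$. Then
$$\mathbb P(Y_i=v)\le g^{1/m}\mu_i(v),\qquad\mathbb E\,d(Y_i,Y_j)\le g\,W(\mu_i,\mu_j).$$
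A limit point as $m\to\infty$ is a coupling of the $\mu_i$ with ratio $g$. ∎

**Fact 3 (Manokaran et al., 2008).** *Assume the Unique Games Conjecture. For every fixed finite label metric, it is NP-hard to approximate metric labeling within any factor smaller than the integrality gap of the earthmover relaxation on that metric.*

Under this conjecture, metric labeling on trees is therefore NP-hard to approximate within any constant. We do not determine how fast the integrality gap grows with $k$. It may be slower than the coupling ratio.

## A Sampling in one block

This appendix proves Lemma 2. We replace $\mu$ by a random measure $\mu^*$ that has mean $\mu$ and occupies few teeth, in the spirit of the splitting method of Deville & Tillé (1998). We then sample $\mu^*$ by quantiles.

### A.1 Construction

Translate all positions by a uniform shift in $\{0,\dots,wR-1\}$. For $1\le j\le w$, the *windows of level $j$* are the intervals $I=[iw2^j,(i+1)w2^j)$ that meet the spine. Among the labels with foot in $I$, let $T_I$ be those of height $2^j$ and $L_I$ those of smaller height. Put
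$$S_I=\mu(L_I),\qquad M_I=\mu(T_I)+S_I/w .$$

Independently for each window, use Fact 1 to select either a tooth $u\in T_I$, with weight $\mu(u)$, or a *blank*, with weight $S_I/w$. Tooth $u$ is selected with probability $p_u=\mu(u)/M_I$.

Define measures $\mu_I^*$ from the bottom up. At level 1, let $\lambda_I=\mu|_{L_I}$. At level $j>1$, let $\lambda_I$ be the sum of $\mu^*_{I'}$ over the windows $I'\subset I$ of level $j-1$. Set
$$Z_I=1-\frac1w+\frac{M_I}{S_I}\mathbf 1\{\text{blank}\},\qquad\mu_I^*=Z_I\lambda_I+M_I\sum_{u\in T_I}\mathbf 1\{u\text{ selected}\}\,\mathbf 1_u .$$
Given the shift, the $Z_I$ are independent and nonnegative, with $\mathbb EZ_I=1$ and $\mathbb E|Z_I-1|\le2/w$. By induction, $\mu_I^*$ has mass exactly $\mu(L_I\cup T_I)$ and mean $\mu|_{L_I\cup T_I}$. The sum $\mu^*$ over the windows of level $w$ is thus a distribution with mean $\mu$.

Let $y(u)$ be $x(u)$ rounded down to a multiple of $\ell(u)$. Order the labels by increasing $y$, then by decreasing height, with remaining ties broken in a fixed way. The sampler outputs an independent uniform quantile of $\mu^*$ in this order.

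### A.2 Two estimates

Fix the shift and two positive inputs $\mu,\nu$. In this subsection primes refer to $\nu$.

**Lengths.** Apply Fact 2 on the ordered set $K$ consisting of the spine and the teeth selected for either input. The *length* of an interval of $K$ is the sum of its consecutive distances. The bound in Fact 2 is subadditive in $\nu^*-\mu^*$. A summand $\xi$ of total mass zero, supported in an interval, contributes at most $\|\xi\|$ times the length of that interval.

Consecutive labels $u<v$ satisfy
$$d(u,v)\le y(v)-y(u)+2\ell(u)+2\ell(v)+8.\tag{6}$$
Level $j$ has at most $R/(w2^j)+2$ windows, each contributing at most two teeth to $K$. Hence $K$ has length $O(R)$.

For a window $I$ of level $j$, the interval of $K$ spanned by its labels in $L_I\cup T_I$ has length $O(w2^j)$. To see this, note that all labels in that interval have $y\in I$. There are at most $w2^j$ spine labels. Each level $i\le j$ contributes at most $2\cdot2^{j-i}$ teeth. A tooth of level $i>j$ in the interval has $y\ne\min I$, by the tie-breaking rule, and so has height $2^i<w2^j$. Each such level contributes at most two teeth. Summing (6) gives the claim.

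**Stability.** Define $\zeta_I$ by
$$\nu_I^*-\mu_I^*=Z_I(\lambda'_I-\lambda_I)+\zeta_I,\tag{7}$$
and put $e_I=\|(\nu-\mu)|_{T_I}\|+|S'_I-S_I|/w$. Since $|\lambda'_I|=S'_I$,
$$\|\zeta_I\|\le|M'_I-M_I|+(M_I+M'_I)\mathbf 1\{\text{selections differ}\}+\frac{M_I|S'_I-S_I|}{S_I}\mathbf 1\{\text{blank for }\mu\}.$$
By Fact 1, the three terms have expectations at most $e_I$, $4e_I$ and $e_I$. Thus $\mathbb E\|\zeta_I\|\le6e_I$.

Let $\Pi_I$ be the product of the factors $Z$ over the windows of higher level that contain $I$. It has mean 1 and is independent of the selections at the level of $I$ and below. Unrolling (7), and using $\sum_Ie_I\le2\|\nu-\mu\|$, gives
$$\mathbb E\|\nu^*-\mu^*\|\le13\|\nu-\mu\|.\tag{8}$$

### A.3 Rates

Estimate (8) and the length of $K$ give $\Delta(\mu,\nu)=O(R)\|\mu-\nu\|$.

**A tooth and its foot.** Let the move be between $u\in T_I$ and $x(u)$, where $I$ has level $j$. Every window not contained in $I$ has $e=0$. Hence $\nu^*-\mu^*=\Pi_I(\nu_I^*-\mu_I^*)$, which has mass zero and is supported on $L_I\cup T_I$. By (8), the rate is $O(w2^j)$.

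**Adjacent spine labels.** Let $\nu=\mu+\delta(\mathbf 1_x-\mathbf 1_{x-1})$. Call a window *split* if it contains exactly one of $x-1$ and $x$. Over the shift, level $j$ has two split windows with probability $1/(w2^j)$, and otherwise none. A split window has $e_I=|\delta|/w$, and every other window has $e_I=0$.

For a split window $I\ni x$, the measure $D_I=\nu_I^*-\mu_I^*-\delta\mathbf 1_x$ has mass zero. Let $I^-$ be the window one level down that contains $x$, with $D_{I^-}=0$ at level 1. By (7),
$$D_I=Z_ID_{I^-}+\xi_I,\qquad\xi_I=\zeta_I+(Z_I-1)\delta\mathbf 1_x .$$
So $\xi_I$ has mass zero, is supported on $L_I\cup T_I$, and satisfies $\mathbb E\|\xi_I\|\le8|\delta|/w$. The same argument applies on the side of $x-1$. Therefore
$$\nu^*-\mu^*=\Pi\,\delta(\mathbf 1_x-\mathbf 1_{x-1})+\sum_{I\text{ split}}\Pi_I\xi_I,$$
where $\Pi$ is the product of $Z_I$ over the windows containing both labels.

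The sum over split windows contributes to the rate at most
$$\sum_{j=1}^w\frac1{w2^j}\cdot\frac{16}w\cdot O(w2^j)=O(1).$$
By (6), the interval of $K$ from $x-1$ to $x$ has length at most $13+8\sum\ell(u)$, summed over the teeth $u\in K$ with $y(u)=x$. Since $Z_I\le1$ when a tooth is selected, we have $\mathbb E[\Pi\,\mathbf 1\{u\in K\}]\le p_u+o(1)$ for each shift as $\delta\to0$. Consequently
$$c_\mu(x-1,x)\le Q_x+O(1),\qquad Q_x:=8\,\mathbb E_{\rm shift}\sum_{\text{teeth }u:\ y(u)=x}\ell(u)p_u .\tag{9}$$
Level $j$ contributes to $Q_x$ only if $2^j$ divides the shifted position $x$, which has probability $2^{-j}$. Hence $0\le Q_x\le8w$.

### A.4 The potential

For $u\in T_I$, define
$$f_u(x)=\mathbf 1\{x\ge y(u)\}-\frac{x-\min I+1}{|I|}\quad\text{for }x\in I,$$
and $f_u=0$ outside $I$. Then $|f_u|\le1$, and for every integer $x$,
$$f_u(x)-f_u(x-1)=\mathbf 1\{x=y(u)\}-\mathbf 1\{x\in I\}/|I|.\tag{10}$$
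Let $G_u=\sum_{v\in L_I}\mu(v)f_u(x(v))$, so that $|G_u|\le S_I\le wM_I$. For $I$ of level $j$, put
$$\psi_I=2^j\sum_{u\in T_I}p_uG_u,\qquad\Psi=8\,\mathbb E_{\rm shift}\sum_I\psi_I,$$
with $\psi_I=0$ if $M_I=0$. The function $\Psi$ is continuous and homogeneous of degree 1, and $|\Psi(\mu)|\le16R|\mu|$. Differentiating,
$$\begin{aligned}
\partial_v\psi_I&=2^j\sum_{u\in T_I}p_uf_u(x(v))+\theta_I&&(v\in L_I),\\
\partial_v\psi_I&=(2^jG_v-\psi_I)/M_I&&(v\in T_I).
\end{aligned}$$
Here $\theta_I=-\psi_I/(wM_I)$ does not depend on $v$, and $|\theta_I|\le2^j$. The two derivatives are at most $2^{j+1}$ and $w2^{j+1}$ in absolute value.

Summing over levels gives $|\partial_x\Psi|=O(R)$ on the spine. For a tooth $u$ of level $j$ with foot $x$, the levels above $j$ cancel in $\partial_u\Psi-\partial_x\Psi$, and the rest is $O(w2^j)$.

Finally, by (10), $\Psi'_x$ equals $Q_x$ plus two errors. The terms $1/|I|$ contribute at most $8\sum_j2^j/(w2^j)=8$. The terms $\theta_I$ survive only for split windows, and contribute at most 16. So $|\Psi'_x-Q_x|\le24$. Together with (9), this proves item 1 and completes Lemma 2. ∎

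## B From combs to trees

This appendix proves Theorem 2. We treat $k$ as an upper bound on the number of vertices and assume $k\ge128$. Let $w$ be the least power of two with $w\ge128$ and $w^2\ge3\log_2k$.

### B.1 Heavy paths

Root the tree. At each internal vertex, call the edge to one child with the most descendants *heavy*, and the other child edges *light* (Sleator & Tarjan, 1983). Attach each light edge to the heavy path that starts at its lower end. This partitions the edges into descending paths, which we call *branches*. A descending path meets at most $1+\log_2k\le w^2$ branches.

For an edge $e$, let $|e|$ be its length and $t(e)$ the distance from the top of its branch to its lower end. Along any descending path, for every $\tau>0$,
$$\sum_{e:\ t(e)\le\tau}|e|\le w^2\tau.\tag{11}$$

### B.2 The recursive sampler

A call receives a connected subtree $U$ and a bound $D$ on its height, and builds a sampler on $U$. A single vertex needs no work. Otherwise put $a=D/k^2$.

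The *spine* of $U$ follows heavy edges from the top of $U$ for as long as they stay in $U$. Let $y(v)$ be the distance from $v$ to the spine, and let $y(e)$ be its value at the lower end of $e$. A descending path in $U$ leaves the spine by a light edge, so
$$t(e)\le y(e)\le D\qquad\text{for every edge }e\text{ of }U\text{ off the spine}.\tag{12}$$

Call a spine edge *visible* if $|e|\ge a/k$. Call any other edge of $U$ *visible* if $t(e)>y(e)/w^3$. Let $\tilde y(v)$ be the visible length between $v$ and the spine. By (11), $0\le y(v)-\tilde y(v)\le y(v)/w$. Let $\tilde x(v)$ be the visible length between the top of $U$ and the spine vertex nearest to $v$.

**Classes.** Draw independent uniform variables $\alpha,\beta,\gamma\in[0,1)$. Put $x(v)=\lfloor\tilde x(v)/a+\alpha\rfloor$. Let $\ell(v)$ be the least $\ell\in\{1,2,4,\dots\}$ with $\tilde y(v)\le2^\beta a\ell$. Then $y(v)\le4a\ell(v)$, and $a\ell(v)\le2y(v)$ if $\ell(v)\ge2$. Invisible spine edges have total length at most $a$, so
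$$d(v,v')\le a\big(|x(v)-x(v')|+2+4\ell(v)+4\ell(v')\big).\tag{13}$$

The vertices with a given pair $(x,\ell)$ form a *class*, of diameter at most $10a\ell$. Regard the classes as labels of a comb, with $(x,1)$ as the spine label $x$ and with mass zero on missing spine labels. Positions and heights are at most $k^3\le2^{w^2}$. By (13), $4a$ times the comb metric dominates the distances between distinct classes.

**Pieces.** A class with $\ell=1$ is connected. It forms one *piece*, with height bound $D'=10a\le D/k$.

In a class with $\ell\ge2$, delete the edges across which $\lfloor w\tilde y/(a\ell)+\gamma\rfloor$ changes. The remaining connected components are the pieces. A descending path in a piece has visible length at most $a\ell/w$ and invisible length at most $4a\ell/w$. So we take $D'=5a\ell/w$, and note that
$$D'\le10\,y(v)/w\qquad\text{for every }v\text{ in the piece}.\tag{14}$$
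In both cases $D'\le D/\sqrt w\le D/10$, so the recursion ends.

The sampler selects a class by Proposition 1, then a piece of that class by Fact 1, then a vertex of that piece recursively. The random partitions do not depend on $\mu$, so we may apply (2) conditionally on them and average.

### B.3 Rates

**A crude bound.** All rates of a call are at most $C_3wD$ for an absolute $C_3$. Indeed, by induction and two uses of (2), they are at most $O(wD)+4C_3wD/10$. It follows that rates inside a class are $O(wa)$ if $\ell=1$, and $O(a\ell)$ if $\ell\ge2$.

**The cost of one call.** Let $e=vv'$ be an edge of $U$, with $v'$ its lower end. If both ends fall in the same piece, (2) bounds its rate by its rate in that piece. This always happens when $e$ is invisible. We claim that for a visible edge, the outcomes that separate its ends contribute $O(w|e|)$ in expectation.

- If $e$ is on the spine, these outcomes cost $O(wa)|x(v)-x(v')|$, and $\mathbb E|x(v)-x(v')|=|e|/a$.
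- If $e$ is off the spine and $\ell(v)\ne\ell(v')$, the cost is $O(wa\ell(v'))$. In this case the threshold $2^\beta a\ell(v')/2$ lies in $[\tilde y(v),\tilde y(v'))$. The points $2^{\beta+j}a$, $j\in\mathbb Z$, have intensity $d\theta/(\theta\ln2)$, so the expected sum of those in this interval is $|e|/\ln2$.
- If $e$ is off the spine and lies inside a class with $\ell\ge2$, it is deleted with probability at most $w|e|/(a\ell)$. The cost is then $O(a\ell)$.

This proves the claim.

**The number of calls that charge an edge.** Follow the nested calls that contain both ends of $e$.

If $e$ is a visible spine edge, then $|e|\le D\le k^3|e|$, and the next call has $D'\le D/k$. This happens at most four times.

After the first call in which $e$ is visible and off the spine, (14) gives $D'\le10w^2t(e)\le w^{5/2}t(e)$. By (12), any later call in which $e$ is off the spine has $D\ge t(e)$. Since $D$ falls by a factor of at least $\sqrt w$ per call, there are at most six such later calls.

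Hence $e$ is visible in at most eleven calls, and its rate is $O(w|e|)$. By (1), $\Delta\le O(w)\,W=O(\sqrt{\log k})\,W$.

**Running time.** The recursion depth is logarithmic in the ratio of the height of the tree to its shortest edge, so it is polynomial in the input size. The calls at one depth involve disjoint sets of vertices. Each comb has polynomial size, and each potential is an explicit average over $w2^w=k^{O(1)}$ shifts. This completes the proof of Theorem 2. ∎
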